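# Stochastic Gradient Descent at Saddle Points with Matrix-Valued Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) with scalar learning rates avoids strict saddle points under mild hypotheses. Patel and Zhang study SGD with matrix-valued learning rates whose condition numbers may be unbounded. We ask whether such a schedule, fixed before the run, can make SGD converge to a nondegenerate saddle. We prove that it can, at a generic saddle in every dimension, and we determine how much ill-conditioning is needed. Let $\mu$ be the smallest positive eigenvalue of the Hessian, and measure time by the sum of the smallest eigenvalues of the learning rates. If the condition numbers grow at exponential rate at most $4\mu/3$, then, under a summability condition and standard conditions on the noise, the saddle is avoided with probability one. For every larger rate, some schedule drives SGD to the saddle from an open set of initial points with probability arbitrarily close to one, even under isotropic Gaussian noise.

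## 1 Introduction

Consider using stochastic gradient descent (SGD) for the problem

$$\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\mathbb E[f(\theta,X)].\tag{1}$$

Patel and Zhang [2021] let the learning rates be deterministic positive definite matrices, constrained only through their extreme eigenvalues. The eigenvectors may rotate forever, and the condition numbers may diverge. Their subject is convergence to stationary points. We ask *which* stationary points these schedules make possible. In particular, can a schedule that never observes the iterates hold a noisy trajectory on course to a saddle?

We write $\dot F$ and $\dot f$ for gradients in $\theta$, $\ddot F$ for the Hessian, and $\|\cdot\|$ for the Euclidean and operator norms. The closest earlier results all point toward avoidance.

1. Pemantle [1990], Brandière and Duflo [1996] and Mertikopoulos et al. [2020] prove avoidance for scalar learning rates when the noise excites the unstable directions. Qiu et al. [2026] replace excitation by random initialization.
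2. Lee et al. [2019] and Panageas et al. [2019] treat deterministic methods through stable manifolds. Muşat and Boumal [2026] prove a general non-autonomous theorem, which requires the linearized updates to share a stable–unstable splitting. Their Remark 2.7 shows, with two linear maps far from the identity, that this requirement cannot simply be dropped. Rotating learning rates need not have a common splitting.
3. Barakat et al. [2021] and Antonakopoulos et al. [2022] prove avoidance for adaptive methods whose preconditioners stabilize. Chen et al. [2021] prove it for randomly sampled coordinate directions.
4. Patel et al. [2022] and Patel and Berahas [2022] continue the study of matrix-valued schedules. Their theorems concern stationarity and stability, and do not distinguish saddles from minima.

### Contributions

Let $\mu$ be the smallest positive Hessian eigenvalue at a nondegenerate saddle. Let $m\ge3$ be the degree of the first nonquadratic Taylor term, so that generically $m=3$. Define

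$$\chi_*=\frac{4\mu(m-2)}{m}.\tag{2}$$

1. We prove that SGD avoids the saddle when the condition numbers grow at rate at most $\chi_*$, in the sense of Property 5 below. The critical rate is included. See Theorem 1.
2. We prove that, for every rate above $\chi_*$, a generic saddle attracts an open set of initial points under a suitable schedule. The schedule has all four properties required by Patel and Zhang, and it does not depend on the noise distribution. See Theorem 2.
3. We deduce that for learning rates $c/k$ multiplied by preconditioners of condition number $O(k^\beta)$, the critical exponent is $\beta=(\chi_*+o(1))c$ as $c\to0$. Thus any polynomial growth of the condition number can destroy saddle avoidance. See Corollary 1.

To our knowledge, neither the trapping phenomenon nor the threshold has appeared before.

### Organization

Section 2 specifies the schedules. Section 3 gives the avoidance theorem, and Section 4 gives the trapping theorem. Section 5 discusses limitations. The appendices contain the detailed proofs.

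## 2 Stochastic Gradient Descent

The iterates are

$$\theta_{k+1}=\theta_k-M_k\dot f(\theta_k,X_{k+1}),\tag{3}$$

where $\dot f$ is jointly measurable, the $X_k$ are independent copies of $X$ that are independent of $\theta_0$, and the $M_k$ are deterministic. Let $\mathcal F_k=\sigma(\theta_0,X_1,\dots,X_k)$. Write $\lambda_k$ and $\Lambda_k$ for the smallest and largest eigenvalues of $M_k$, and $\kappa_k=\Lambda_k/\lambda_k$. The first four properties are those of Patel and Zhang, with Hölder exponent one.

**Property 1.** Each $M_k$ is symmetric and positive definite.

**Property 2.** $\sum_k\Lambda_k^2<\infty$.

**Property 3.** $\sum_k\lambda_k=\infty$.

**Property 4.** $\Lambda_k\kappa_k\to0$.

The fifth property measures the growth of the condition numbers by a rate $\chi\ge0$.

**Property 5.** There is a nondecreasing sequence $K_k\ge\kappa_k$ such that
$$K_{k+1}\le e^{\chi\lambda_k}K_k\quad\text{and}\quad\sum_kK_k^3\Lambda_k^2<\infty.$$

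Property 5 implies Properties 2 and 4. We call a schedule with all five properties *$\chi$-tempered*. For example, suppose that

$$\frac{c}{k+k_0}I\preceq M_k\preceq C(k+k_0)^{\beta-1}I,\qquad 0\le\beta<1/5.\tag{4}$$

Taking $K_k$ proportional to $(k+k_0)^\beta$ shows that this schedule is $(\beta/c)$-tempered.

Throughout, $C$ denotes a finite constant that may change between occurrences. We use the setting of Patel and Zhang, but none of their theorems.

## 3 An Avoidance Theorem

We place the saddle at the origin and normalize $F(0)=0$. Let $U$ be a closed ball centered there.

**Assumption 1.** For an integer $m\ge3$, $F$ is $C^m$ near $U$ and
$$F(\theta)=\tfrac12\theta^\top H\theta+T(\theta)+o(\|\theta\|^m).$$
Here $H$ is symmetric, invertible and indefinite, and $T$ is a homogeneous polynomial of degree $m$, possibly zero.

Every nondegenerate saddle of a $C^3$ function satisfies this with $m=3$. The next assumption is the local form of the noise model of Patel and Zhang.

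**Assumption 2.** There is a constant $G$ such that $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$ and $\mathbb E\|\dot f(\theta,X)\|^2\le G$ for $\theta\in U$.

The last two assumptions are used only for avoidance.

**Assumption 3.** There is a constant $L$ such that $\mathbb E\|\dot f(\theta,X)-\dot f(\varphi,X)\|^2\le L^2\|\theta-\varphi\|^2$ for $\theta,\varphi\in U$.

**Assumption 4.** For infinitely many $k$, the iterate $\theta_k$ has a Lebesgue density.

Assumption 4 holds from every initial point if $\dot f(\theta,X)$ has a density for each $\theta$. It also holds if $\theta_0$ has a density, every $\dot f(\cdot,x)$ is $L$-Lipschitz, and $L\Lambda_k<1$ for all $k$, since the updates are then bi-Lipschitz.

**Theorem 1 (Avoidance Theorem).** Suppose Assumptions 1–4 hold and the schedule is $\chi$-tempered. If $\chi\le\chi_*$, then $\mathbb P[\theta_k\to0]=0$. If $F$ is quadratic on $U$, this holds for every $\chi$.

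*Proof.* The two estimates used here are proved in Appendix B. Let $\sigma=\|H^{-1}\|^{-1}$. Let $B_k\subset U$ be the largest closed ball centered at the origin on which

$$\|\ddot F(\theta)-H\|\le\tfrac14\sigma K_k^{-1/2}.\tag{5}$$

By Corollary 2, almost every trajectory that converges to zero has $\theta_k\in B_k$ for all large $k$. In the quadratic case this is immediate, since $B_k=U$.

Let $\mathcal S_n$ be the random set of points whose trajectory, started at time $n$ and driven by $X_{n+1},X_{n+2},\dots$, lies in $B_k$ at every time $k\ge n$ and converges to zero. The events $\{\theta_n\in\mathcal S_n\}$ increase to $\{\theta_k\to0\}$, up to a null set.

Let $e$ be a unit eigenvector of $H$ with negative eigenvalue. Lemma 4 provides $\varepsilon_n\to0$ such that
$$\mathbb P[\varphi\in\mathcal S_n,\ \varphi+te\in\mathcal S_n]\le\varepsilon_n\qquad\text{for all }\varphi\text{ and all }t\ne0.$$
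Suppose $\theta_n$ has density $\varrho$. It is independent of the future samples. Continuity of translation in $L^1$, dominated convergence and Fubini's theorem therefore give
$$\mathbb P[\theta_n\in\mathcal S_n]=\lim_{t\to0}\mathbb E\int\varrho(\varphi)\,\mathbf 1[\varphi\in\mathcal S_n]\,\mathbf 1[\varphi+te\in\mathcal S_n]\,d\varphi\le\varepsilon_n.$$
Let $n\to\infty$ along the indices in Assumption 4. ∎

**Remark.** The value of $\chi_*$ has a short heuristic explanation. At time $t=\sum_{j<k}\lambda_j$, a converging trajectory has height at most about $h=e^{-2\mu t}$. With condition number $\kappa$, it can travel along a level set out to a distance $r$ with $r^2\approx\kappa^{1/2}h$. The nonlinearity matters once (5) fails, that is, once $\kappa r^{2m-4}\approx1$. These relations give $\kappa\approx e^{\chi_*t}$.

## 4 A Trapping Theorem and Its Consequences

By Theorem 1, a trap requires some nonlinearity. The following amount suffices.

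**Assumption 5.** There is a vector $u$ with $u^\top Hu=0$ and $T(u)>0$.

For $m=3$, the polynomial $T$ is odd. Assumption 5 then fails only if $T$ vanishes on the whole null cone of $H$, which confines $T$ to a proper linear subspace of the cubic forms. The assumption is generic in this sense.

**Theorem 2 (Trapping Theorem).** Suppose Assumptions 1, 2 and 5 hold, and let $\chi>\chi_*$. There are an open ball $B\subset U$ and constants $A,C$, depending only on $F$, $U$ and $\chi$, with the following property. Let $\gamma_k\in(0,1]$ satisfy
$$t_k:=\sum_{j<k}\gamma_j\to\infty,\qquad\Sigma:=\sum_k\gamma_k^2e^{At_k}<\infty.$$
Then there is a $\chi$-tempered schedule, not depending on the noise, such that

1. $\gamma_kI\preceq M_k\preceq C\gamma_ke^{\chi t_k}I$ for all $k$;
2. $\mathbb P[\theta_k\to0]\ge1-C(1+G)\Sigma$ for every $\theta_0\in B$.

*Proof.* The steps are proved in Appendix C. After an anisotropic rescaling along $u$, the objective approaches the polynomial $xy+q(z)+x^m$ (Lemma 5). This polynomial has lines on which a local maximum is followed by a local minimum of positive height. Such lines allow a schedule to contract all infinitesimal perturbations of a trajectory by an arbitrarily large factor, at a fixed cost in height (Corollary 3).

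We alternate this contraction with long periods of nearly unpreconditioned descent along the eigenvector for $\mu$. The result is a continuous-time schedule with condition number $O(e^{\chi t})$ that attracts an open ball and tolerates exponentially small errors (Lemma 9). Lemma 10 discretizes this schedule and establishes both statements. ∎

**Corollary 1.** Suppose Assumptions 1, 2, 3 and 5 hold, and $\dot f(\theta,X)$ has a density for each $\theta$.

1. We have $\mathbb P[\theta_k\to0]=0$ for every $\chi$-tempered schedule and every initial point if and only if $\chi\le\chi_*$.
2. Every schedule satisfying (4) with $\beta\le c\chi_*$ avoids the saddle almost surely. For each $\chi>\chi_*$ and all sufficiently small $c$, some schedule satisfying (4) with $\beta=c\chi$ converges to the saddle from $B$ with probability $1-O(1/k_0)$.

*Proof.* The avoidance statements follow from Theorem 1. In Theorem 2, take $\gamma_k=c/(k+k_0)$ with $k_0\ge1$ and $c<\min\{1,1/A,1/(5\chi)\}$. Then $t_k\le1+c\log(1+k/k_0)$, so (4) holds and $\Sigma=O(1/k_0)$. ∎

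For example, the double well $F(x,y)=x^4/4-x^2/2+y^2/2$ with additive standard Gaussian noise has $m=4$ and $\mu=1$. Its threshold is exactly $\chi_*=2$.

**Remark.** If $F$ is replaced by its quadratic Taylor polynomial, Theorem 1 shows that the very same schedule avoids the saddle. Linearization thus predicts the wrong outcome, as in the Perron effect for non-autonomous equations [Leonov and Kuznetsov, 2007].

## 5 Conclusion

Properties 1–4 allow SGD to converge to a generic nondegenerate saddle. Among tempered schedules, this is possible exactly when the growth rate of the condition numbers may exceed $4\mu/3$. The negative eigenvalues of the Hessian play no part in the threshold.

### Limitations

The trapping schedule is designed for $F$, and the ball $B$ may be small. We make no claim about schedules used in practice. Sharpness is proved within Property 5, whose summability condition is stronger than Property 2. For the family (4), the critical exponent is determined only to first order in $c$.

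### Future Work

It remains to find the critical exponent in (4) for fixed $c$, and the threshold when Assumption 5 fails. It would also be useful to know whether one schedule can trap an open set of objective functions.

## Appendix A. Technical Lemmas

The first lemma is Abel's summation by parts.

**Lemma 1.** If $w_k$ is positive and nondecreasing, then
$$\Big|\sum_{k=n}^jw_ka_k\Big|\le2w_j\max_{n\le i\le j}\Big|\sum_{k=n}^ia_k\Big|,\qquad\Big|\sum_{k=n}^ja_k\Big|\le\frac1{w_n}\max_{n\le i\le j}\Big|\sum_{k=n}^iw_ka_k\Big|.$$

The second collects the elementary inequalities that we need.

**Lemma 2.** Under Assumption 1, near the origin,
$$\|\theta\|\le C\|\dot F(\theta)\|,\qquad2\mu F(\theta)\le\|\dot F(\theta)\|^2+C\|\dot F(\theta)\|^3,\qquad\|\ddot F(\theta)-H\|\le C\|\theta\|^{m-2}.$$
Under Property 1, $\|g\|\,\|M_kg\|\le\kappa_k^{1/2}g^\top M_kg$ for every $g$.

*Proof.* The first three bounds follow from Taylor's theorem, the invertibility of $H$, and $\mu H\preceq H^2$. For the last, multiply $\lambda_k\|g\|^2\le g^\top M_kg$ by $\|M_kg\|^2\le\Lambda_kg^\top M_kg$. ∎

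## Appendix B. Analysis of the Avoidance Case

Throughout this appendix, Assumptions 1–3 hold and the schedule is $\chi$-tempered. We first show that a trajectory converging to the saddle does so quickly. We then compare two trajectories.

### B.1 Asymptotic Behavior of the Objective Function

Suppose $\chi\le\chi_*$. Write
$$h_k=F(\theta_k),\qquad g_k=\dot F(\theta_k),\qquad d_k=g_k^\top M_kg_k,\qquad w_k=K_k^{m/(2m-4)}.$$
Then $w_k\le K_k^{3/2}$ and $w_{k+1}\le e^{2\mu\lambda_k}w_k\le Cw_k$. Call an index $k$ *near* if $\|g_k\|^2\le4\mu h_k$, and *far* otherwise. In this subsection and the next, constants may depend on the trajectory.

**Lemma 3.** Almost surely on $\{\theta_k\to0\}$, we have $\sup_kw_kh_k<\infty$ and $\sum_{k\text{ far}}w_kd_k<\infty$.

*Proof.* Define $e_k$ by $h_{k+1}=h_k-d_k+e_k$. When $\theta_k,\theta_{k+1}\in U$,
$$e_k=-g_k^\top M_k\big(\dot f(\theta_k,X_{k+1})-g_k\big)+O\big(\Lambda_k^2\|\dot f(\theta_k,X_{k+1})\|^2\big).$$
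Multiply by $w_{k+1}\mathbf 1[\theta_k\in U]$. By Assumption 2 and Property 5, the first terms sum to an $L^2$-bounded martingale, and the bounds on the second terms have summable expectations. Hence $\sum w_{k+1}e_k$ converges almost surely on $\{\theta_k\to0\}$. Fix such a trajectory.

By Lemma 1, $\sum w_{k+1}^ae_k$ converges for every $a\in[0,1]$, and $\sum_{j\ge k}e_j=o(1/w_k)$. Since $h_k\to0$ and $d_j\ge0$, we get $h_k\ge-o(1/w_k)$. Thus $w_k^ah_k$ is bounded below.

Since $w_{k+1}^a-w_k^a\le2a\mu\lambda_kw_{k+1}^a$, we have, with $h_k^+=\max\{h_k,0\}$,

$$w_{k+1}^ah_{k+1}\le w_k^ah_k-w_{k+1}^a\big(d_k-2a\mu\lambda_kh_k^+\big)+w_{k+1}^ae_k.\tag{6}$$

First take $a=2/3$. Lemma 2 and $d_k\ge\lambda_k\|g_k\|^2$ show that the term in parentheses is eventually at least $d_k/4$. Summing (6) gives
$$\sup_kw_k^{2/3}h_k<\infty,\qquad\sum_kw_{k+1}^{2/3}d_k<\infty.$$

Now take $a=1$. At a far index, the term in parentheses is at least $d_k/2$. At a large near index, $\|g_k\|\le Cw_k^{-1/3}$ by the preceding display, so Lemma 2 gives
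$$w_{k+1}(d_k-2\mu\lambda_kh_k^+)\ge-Cw_{k+1}\lambda_k\|g_k\|^3\ge-Cw_{k+1}^{2/3}d_k.$$
The right side is summable. Summing (6) again proves both claims. ∎

### B.2 Asymptotic Behavior of the Iterates

**Corollary 2.** If $\chi\le\chi_*$, then almost surely on $\{\theta_k\to0\}$ we have $K_k^{1/2}\|\theta_k\|^{m-2}\to0$. In particular, $\theta_k\in B_k$ for all large $k$.

*Proof.* The claim is trivial for bounded $K_k$, so suppose $K_k\to\infty$. Write
$$\|\theta_{k+1}\|^2=\|\theta_k\|^2-2\theta_k^\top M_kg_k+\tilde e_k.$$
The argument used for $e_k$ gives $\sup_{i\ge k}|\sum_{j=k}^i\tilde e_j|=o(1/w_k)$. By Lemma 2, $|\theta_k^\top M_kg_k|\le CK_k^{1/2}d_k$ for large $k$.

Let $i\ge k$ be the first near index. Lemmas 2 and 3 give $\|\theta_i\|^2\le C/w_i\le C/w_k$. If there is no such index, take $i=\infty$ and $\theta_\infty=0$. Summing from $k$ to $i-1$ yields
$$\|\theta_k\|^2\le\frac C{w_k}+C\sum_{j\ge k,\ j\text{ far}}K_j^{1/2}d_j.$$
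Since $w_j=K_j^{1/2}K_j^{1/(m-2)}$, Lemma 3 implies
$$K_k^{1/(m-2)}\|\theta_k\|^2\le CK_k^{-1/2}+C\sum_{j\ge k,\ j\text{ far}}w_jd_j\to0.$$
The last claim follows from (5) and Lemma 2. ∎

### B.3 Separation of Two Trajectories

We use the Hessian form as an energy, as Lee et al. [2019] and Chen et al. [2021] do for coordinate descent. Here $\chi$ is arbitrary, and constants are deterministic.

**Lemma 4.** For all $n$, $\varphi$ and $t\ne0$,
$$\mathbb P[\varphi\in\mathcal S_n,\ \varphi+te\in\mathcal S_n]\le\varepsilon_n:=C\sum_{k\ge n}K_k\Lambda_k^2.$$

*Proof.* Run both trajectories with the same samples. Let $v_k$ be their difference, so $v_n=te$. Let $\nu\ge n$ be the first time $k$ at which either lies outside $B_k$. For $k<\nu$,
$$v_{k+1}=v_k-M_k(H_kv_k+\zeta_k).$$
Here $H_k$ is the average of $\ddot F$ over the segment between the trajectories, so it obeys (5). Also, $\mathbb E[\zeta_k\mid\mathcal F_k]=0$ and $\mathbb E[\|\zeta_k\|^2\mid\mathcal F_k]\le L^2\|v_k\|^2$. Define
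$$W_k=-v_k^\top Hv_k,\qquad Y_k=\sigma K_k^{-1/2}\|v_k\|^2,\qquad\bar Y_k=\max_{n\le j\le k}Y_j,\qquad\Delta_k=\|M_k^{1/2}Hv_k\|^2.$$
Note that $0<Y_n\le W_n$. Since $\Delta_k\ge\lambda_k\sigma^2\|v_k\|^2$,
$$\|M_k^{1/2}v_k\|\le\sigma^{-1}(K_k\Delta_k)^{1/2},\qquad\|M_k^{1/2}(H_k-H)v_k\|\le\tfrac14\Delta_k^{1/2}.$$
Expanding the two quadratic forms and using $K_{k+1}\ge K_k$ gives

$$W_{k+1}\ge W_k+\Delta_k+r_k,\qquad Y_{k+1}\le Y_k+3\Delta_k+\tilde r_k,\tag{7}$$

where
$$r_k=2v_k^\top HM_k\zeta_k-(v_{k+1}-v_k)^\top H(v_{k+1}-v_k),$$
$$\tilde r_k=\sigma K_k^{-1/2}\big(-2v_k^\top M_k\zeta_k+\|v_{k+1}-v_k\|^2\big).$$

We have $\|v_k\|^2\le K_k^{1/2}\bar Y_k/\sigma$. So, on $\{k<\nu\}$, each of $r_k/\bar Y_k$ and $\tilde r_k/\bar Y_k$ is a martingale difference with conditional variance at most $CK_k\Lambda_k^2$, plus a term with conditional absolute mean at most $CK_k\Lambda_k^2$. By the inequalities of Doob and Markov, with probability at least $1-\varepsilon_n$, all partial sums of both sequences before $\nu$ have modulus at most $1/24$.

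On this event, Lemma 1 bounds $|\sum_{k=n}^{j-1}r_k|$ and $|\sum_{k=n}^{j-1}\tilde r_k|$ by $\bar Y_j/12$ for every finite $j\le\nu$. Put $\mathcal D_j=\sum_{k=n}^{j-1}\Delta_k$. The second inequality in (7) gives $\bar Y_j\le\frac{12}{11}(W_n+3\mathcal D_j)$. The first then gives
$$W_j\ge W_n+\mathcal D_j-\tfrac1{11}(W_n+3\mathcal D_j)\ge\tfrac{10}{11}W_n>0.$$
Thus either $\nu<\infty$ or $v_j\not\to0$. In both cases, one of the two starting points is outside $\mathcal S_n$. ∎

## Appendix C. Analysis of the Trapping Case

Throughout this appendix, Assumptions 1, 2 and 5 hold and $\chi>\chi_*$. Put $\omega=(m-2)/m$, so that $\chi_*=4\mu\omega$.

### C.1 Rescaling the Objective Function

We use a weighted homogeneous approximation, a standard device in control theory [Hermes, 1991]. Write $\xi=(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{p-2}$, with $z$ absent if $p=2$. Let $\Omega=\{x>0\}$.

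**Lemma 5.** There are an invertible matrix $S$, a nondegenerate quadratic form $q$, and a unit vector $e_\mu$ with $He_\mu=\mu e_\mu$, such that the following holds. Define
$$P_s(\xi)=xy+q(z)+sx^m,\qquad D_{\ell,\psi}=e^{-\ell}S\operatorname{diag}(e^\psi,e^{-\psi},I).$$

1. $P_0(\xi)=\frac12(S\xi)^\top HS\xi$, and $\xi_0:=S^{-1}e_\mu$ lies in $\Omega$.
2. Let $0\le\psi\le\omega\ell$ and $s=e^{m(\psi-\omega\ell)}\le1$. As $\ell\to\infty$, we have $e^{2\ell}F(D_{\ell,\psi}\,\cdot)-P_s\to0$ in $C^3$ on compact sets, uniformly in $\psi$.

*Proof.* Scale $u$ so that $T(u)=1$. Choose $u_2$ with $u^\top Hu_2=1$, and subtract a multiple of $u$ to obtain $u_2^\top Hu_2=0$. For any $\zeta$ that is $H$-orthogonal to $u$ and $u_2$, the vector $u_2+\zeta-\frac12(\zeta^\top H\zeta)u$ has the same two properties.

These vectors are not all orthogonal to $e_\mu$. For $p\ge3$ they span $\mathbb R^p$. For $p=2$, a nonzero vector orthogonal to $e_\mu$ is an eigenvector and is not null. Changing the sign of $e_\mu$ if needed, we may therefore assume $u_2^\top e_\mu>0$.

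Let the columns of $S$ be $u$, $u_2$ and a basis of their $H$-orthogonal complement. The $x$-coordinate of $\xi_0$ is $u_2^\top He_\mu>0$. This proves the first statement.

The quadratic part of $F$ rescales exactly to $P_0$. The polynomial $T$ rescales to
$$sT\big(S(x,e^{-2\psi}y,e^{-\psi}z)\big)=sx^m+O(se^{-\psi}),$$
and $se^{-\psi}\le e^{-\omega\ell}$. For $i\le3$, the $i$th derivatives of the Taylor remainder are $o(\|\theta\|^{m-i})$. Since $\|D_{\ell,\psi}\|\le Ce^{-2\ell/m}\to0$, the rescaled remainder is $o(e^{2\ell}\|D_{\ell,\psi}\|^m)=o(s)$ in $C^3$. ∎

### C.2 Steering One Trajectory

A *drive* for a function $\Phi$ is a piecewise continuous family $N(t)$ of symmetric positive semidefinite matrices on a compact interval, together with a path in $\Omega$ that solves the first equation in

$$\frac{d\xi}{dt}=-N\dot\Phi(\xi),\qquad\frac{dv}{dt}=-N\ddot\Phi(\xi)v.\tag{8}$$

Its *Jacobian* is the linear map taking the initial value of $v$ to the final value. The drive is *strict* if $N(t)$ is uniformly positive definite. Drives can be concatenated, and they can be reparametrized to $[0,1]$ without changing their Jacobians.

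The matrices in the next two lemmas are the classical Davidon–Fletcher–Powell and Powell symmetric Broyden secant updates.

**Lemma 6.** Let $s\in[0,1]$ and $\xi,\xi'\in\Omega$ satisfy $P_s(\xi')<P_s(\xi)$. There is a strict drive for $P_s$ from $\xi$ to $\xi'$, depending continuously on $(s,\xi,\xi')$.

*Proof.* Since $\partial_yP_s=x$, the functions $(x,P_s,z)$ are global coordinates on $\Omega$. Take the straight path in these coordinates. Let $a$ be its velocity in the original coordinates, and let $g=\dot P_s$ along it. Then $g^\top a<0$, and
$$N=\frac{aa^\top}{-g^\top a}+I-\frac{gg^\top}{\|g\|^2}$$
is positive definite with $Ng=-a$. ∎

**Lemma 7.** Consider a strict drive for $\Phi$ on $[0,1]$ along which $\dot\Phi\ne0$. If $\Psi$ is sufficiently $C^2$-close to $\Phi$, then $\Psi$ has a strict drive with the same path, whose matrices and Jacobian are as close to the original ones as desired. This is uniform over drives with common bounds on $\|N\|$, $\|N^{-1}\|$, $\|\dot\Phi\|^{-1}$ and $\|\ddot\Phi\|$.

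*Proof.* Along the path, put $g=\dot\Psi$ and $r=N(\dot\Phi-g)$. The symmetric matrix
$$\tilde N=N+\frac{rg^\top+gr^\top}{\|g\|^2}-\frac{(r^\top g)gg^\top}{\|g\|^4}$$
satisfies $\tilde Ng=N\dot\Phi$ and $\|\tilde N-N\|\le3\|r\|/\|g\|$. Grönwall's inequality controls the Jacobian. ∎

### C.3 Contracting Nearby Trajectories

Write $P=P_1$ and $\Omega_+=\Omega\cap\{P>0\}$. Let $\mathcal J(\xi,\xi')$ be the closure of the set of Jacobians of drives for $P$ from $\xi$ to $\xi'$. Concatenation gives $\mathcal J(\xi',\xi'')\mathcal J(\xi,\xi')\subset\mathcal J(\xi,\xi'')$.

**Lemma 8.** For every $\xi\in\Omega_+$ and $v\ne0$, there are $\xi'\in\Omega_+$ and $J\in\mathcal J(\xi,\xi')$ with $Jv=0$.

*Proof.* For a pair $(\xi,v)\in\Omega\times\mathbb R^p$, let $\phi(r)=P(\xi+rv)$. Suppose that some $r_*>0$ satisfies
$$\phi'<0\text{ on }(0,r_*),\qquad\phi'(r_*)=0<\phi''(r_*),\qquad\xi+r_*v\in\Omega_+.$$
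We then call the pair *aimed* if $\phi'(0)<0$, and a *ridge* if $\phi'(0)=0>\phi''(0)$. The zeros of $\phi'$ involved are simple. Hence the aimed pairs form an open set, and a pair sufficiently close to a ridge is aimed if $\phi'(0)<0$ and is a ridge if $\phi'(0)=0$.

*Step 1: ridges exist at arbitrarily small positive heights.* On the line $y=m(m-2)-\epsilon-\binom m2x$, $z=0$, the function $P$ equals
$$x^m-\tbinom m2x^2+\big(m(m-2)-\epsilon\big)x.$$
At $\epsilon=0$ and $x=1$, its first two derivatives vanish, its third derivative is positive, and its value is $(m-1)(m-2)/2>0$. For small $\epsilon>0$, it therefore has a nondegenerate maximum followed by a nondegenerate minimum, both near $x=1$ and of positive height. This gives a ridge. The linear map $(x,y,z)\mapsto(ax,a^{m-1}y,a^{m/2}z)$ multiplies $P$ by $a^m$, so it produces ridges as low as we wish.

By Lemma 6, we can drive the given point to the base point of a ridge with some direction $w$. From now on, $\xi$ and $v$ denote their current values under (8). The vector $v$ remains nonzero.

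*Step 2: arrange that $w^\top\ddot Pv\ne0$.* Suppose first that $\ddot Pv=c\dot P$ for a scalar $c$. Since $\ddot P$ is invertible, $c\ne0$. The $y$-component of this equation gives $v_x=cx\ne0$.

Apply $N=nn^\top$, where $n_x\ne0$ and $n^\top\dot P\ne0$. By (8), the initial derivative of $\ddot Pv-c\dot P$ is
$$m(m-1)(m-2)x^{m-3}v_x\frac{dx}{dt}\,(1,0,0).$$
This vector is nonzero. It is not parallel to $\dot P$, whose $y$-component is $x>0$. So, after an arbitrarily short time, $\ddot Pv$ is not parallel to $\dot P$.

In either case, we can now perturb $w$ slightly so that $w^\top\dot P=0$ and $w^\top\ddot Pv\ne0$. The pair $(\xi,w)$ is still a ridge.

*Step 3: align $v$ with $w$.* Apply $N=ww^\top$. The point $\xi$ does not move. With $c=w^\top\ddot Pw<0$,
$$v(t)=v+\frac{e^{-ct}-1}{c}\,(w^\top\ddot Pv)\,w.$$
For large $t$, a scalar multiple of $v(t)$ is therefore as close to $w$ as we wish. Rescaling $v$ does not affect the claim.

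*Step 4: aim.* The vectors $\dot P$ and $\ddot Pw$ are linearly independent, because $w^\top\dot P=0\ne w^\top\ddot Pw$. Choose $n$ with positive inner product against both. Along (8),
$$\frac{d}{dt}\big(\dot P^\top v\big)=-2\dot P^\top N\ddot Pv.$$
A short application of $N=nn^\top$ thus carries the ridge $(\xi,w)$ to an aimed pair. By openness, it does the same for all nearby pairs. After a sufficiently long Step 3, it therefore makes $(\xi,v)$ aimed.

*Step 5: slide to the minimum on the line.* Fix the aimed pair $(\xi,v)$ and apply the constant matrix $N=vv^\top$. The path is $\xi+r(t)v$ with $dr/dt=-\phi'(r)$, so it converges to $\xi_*=\xi+r_*v\in\Omega_+$. The Jacobian is $I+va(t)^\top$, where
$$\frac{da}{dt}=-\phi''(r(t))\,a-\ddot P(\xi+r(t)v)\,v.$$
Since $\phi''(r_*)>0$, the Jacobian converges to $I-vv^\top\ddot P(\xi_*)/\phi''(r_*)$, which annihilates $v$.

Finally, fix $\xi'\in\Omega_+$ with $P(\xi')<P(\xi_*)$. Stop the slide at time $t$ and append the drive of Lemma 6 to $\xi'$. The appended Jacobian converges as $t\to\infty$. The limit of the total Jacobians is the required $J$. ∎

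**Corollary 3.** There is $h_*>0$ with the following property. For every $\xi'\in\Omega$ with $P(\xi')<h_*$ and every $\eta>0$, some strict drive for $P$ from $\xi_0$ to $\xi'$ has Jacobian of norm less than $\eta$.

*Proof.* Since $P(\xi_0)>P_0(\xi_0)=\mu/2$, we have $\xi_0\in\Omega_+$. Start from $I\in\mathcal J(\xi_0,\xi_0)$. Applying Lemma 8 to a nonzero vector in the range of the current matrix, and multiplying, lowers the rank. After at most $p$ applications, $0\in\mathcal J(\xi_0,\xi'')$ for some $\xi''\in\Omega_+$. Set $h_*=P(\xi'')$.

Take a drive to $\xi''$ with very small Jacobian and add $\epsilon I$ to its matrices. For small $\epsilon$, its Jacobian and endpoint change little. Append the drive of Lemma 6 to $\xi'$, whose Jacobian is bounded uniformly over starting points near $\xi''$. ∎

### C.4 The Continuous-Time Schedule

Let $\pi:\mathbb R^p\to[0,1]$ be a smooth cutoff that equals one on $\frac12U$ and zero outside $U$. The field $V=\pi\dot F$ is globally Lipschitz.

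**Lemma 9.** There are an open ball $B\subset U$, constants $A_0,\delta>0$, and a piecewise continuous symmetric matrix function with $I\preceq\mathcal M(t)\preceq Ce^{\chi t}I$, such that the following holds. Let $\Theta$ be continuous, with $\Theta(0)\in B$ and

$$\Theta(t)=\Theta(0)-\int_0^t\mathcal M(r)V(\Theta(r))\,dr+E(t),\qquad\sup_{t'\ge t}\|E(t')-E(t)\|\le\delta e^{-A_0t}\tag{9}$$

for all $t\ge0$. Then $\Theta$ remains in $\frac12U$ and converges to zero.

*Proof.* *Step 1: the scales.* Choose $b>0$ and an integer $Q>7$ such that
$$e^{-2b}P_1(\xi_0)<\min\{P_0(\xi_0),h_*\},\qquad\chi_*\le(1-7/Q)\chi.$$
Let $j_0=2^{n_0}Q$, where $n_0$ is chosen below, and put $\ell_j=bj$ for $j\ge j_0$. Block $j$ passes from the scale $(\ell_j,\psi_j)$ to $(\ell_{j+1},\psi_{j+1})$. Cycle $n\ge n_0$ consists of the blocks $2^nQ\le j<2^{n+1}Q$, in four phases.

| Phase | Number of blocks | Behavior of $\psi$ |
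|---|---|---|
| Contract | $2^n$ | equals $\omega\ell$ |
| Move in | $2^n$ | decreases linearly to $0$ |
| Wait | $(Q-3)2^n$ | equals $0$ |
| Move out | $2^n$ | increases linearly to $\omega\ell$ |

Thus $0\le\psi_j\le\omega\ell_j$ and $|\psi_{j+1}-\psi_j|\le2bQ$. Write $D_j$ and $s_j$ for the corresponding quantities in Lemma 5. Put $F_j=e^{2\ell_j}F(D_j\,\cdot)$ and $R_j=D_j^{-1}D_{j+1}$. The diagonal matrices $R_j$ and their inverses are uniformly bounded, and

$$P_{s_j}(R_j\xi_0)=e^{-2b}P_{s_{j+1}}(\xi_0)\le e^{-2b}P_1(\xi_0)<P_0(\xi_0)\le P_{s_j}(\xi_0).\tag{10}$$

*Step 2: the drives.* For each block we choose a strict drive on $[0,1]$ from $\xi_0$ to $R_j\xi_0$.

For a moving block, use Lemma 6 for $P_{s_j}$. By (10), the parameters lie in a compact set on which that lemma applies, and this set does not depend on $n_0$. For a waiting block, use $P_0$ and $N=(b/\mu)S^{-1}S^{-\top}$. Its path is $e^{-br}\xi_0$, because $HS\xi_0=\mu S\xi_0$. There is then $\Gamma\ge2$, independent of $n_0$, such that all these Jacobians satisfy $\|R_j^{-1}J\|\le\Gamma/3$.

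All contracting blocks have $s_j=1$ and the same $R_j$. For these, use one fixed drive from Corollary 3 with $\|R_j^{-1}J\|\le\Gamma^{-Q}/3$. Set $a_j=\Gamma^{-Q}$ for contracting blocks, and $a_j=\Gamma$ otherwise.

All paths lie in a fixed compact subset of $\Omega$, and $s_j\to0$ along waiting blocks. For large $n_0$, Lemmas 5 and 7 therefore give drives $N_j$ for $F_j$, with the same paths and with Jacobians $J_j$, such that
$$C^{-1}I\preceq N_j\preceq CI,\qquad\|R_j^{-1}J_j\|\le\tfrac23a_j.$$
We take $n_0$ large enough that, in addition, $SN_jS^\top\succeq(1-1/Q)(b/\mu)I$ on waiting blocks, and each $D_j$ maps the unit neighborhood of its path into $\frac12U$.

*Step 3: the clock.* Define
$$\hat N_j(r)=e^{2\ell_j}D_jN_j(r)D_j^\top,\qquad\alpha_j=\inf_r\lambda_{\min}(\hat N_j(r)),\qquad\tau_j=\sum_{j_0\le i<j}\alpha_i.$$
Set $\mathcal M(\tau_j+\alpha_jr)=\hat N_j(r)/\alpha_j$ for $0\le r<1$. The eigenvalues of $\hat N_j$ lie between $C^{-1}e^{-2\psi_j}$ and $Ce^{2\psi_j}$. Hence $I\preceq\mathcal M\preceq Ce^{4\psi_j}I$ on block $j$.

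Each waiting block has $\alpha_j\ge(1-1/Q)b/\mu$. If $j$ is in cycle $n$, at most $6\cdot2^n\le6j/Q$ earlier blocks are not waiting blocks. Therefore

$$\tau_j\ge(1-7/Q)\,\ell_j/\mu-C.\tag{11}$$

In particular, $\tau_j\to\infty$. Moreover, $4\psi_j\le4\omega\ell_j\le\chi\tau_j+C$, which proves the upper bound on $\mathcal M$.

*Step 4: stability.* On block $j$, the curve $\Xi(r)=D_j^{-1}\Theta(\tau_j+\alpha_jr)$ solves the integral form of $d\Xi/dr=-N_j\dot F_j(\Xi)$ up to an additive error, as long as it is within distance one of the chosen path. By (9), this error is at most
$$\epsilon_j:=C\delta e^{2\ell_j-A_0\tau_j}.$$
Let $\rho_j=\|D_j^{-1}\Theta(\tau_j)-\xi_0\|$. The functions $F_j$ are uniformly bounded in $C^3$ near the paths. By Grönwall's inequality, there is $\rho>0$ such that, if $\rho_j,\epsilon_j\le\rho$, then $\Xi$ stays within $C(\rho_j+\epsilon_j)<1$ of the path. Comparing with the linear equation in (8), and decreasing $\rho$ if necessary, gives
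$$\rho_{j+1}\le\tfrac23a_j\rho_j+C(\rho_j^2+\epsilon_j)\le a_j\rho_j+C\epsilon_j.$$

Cycle $n$ begins with $2^n$ factors $\Gamma^{-Q}$, followed by $(Q-1)2^n$ factors $\Gamma$. Hence $a_i\cdots a_{j-1}\le1$ whenever $i$ begins a cycle. For general $i$, this product is at most $\Gamma^i$, because the cycle containing $i$ has at most $i$ blocks. As long as the recursion applies,
$$\rho_j\le\rho_{j_0}+C\sum_{i\ge j_0}\Gamma^{i+1}\epsilon_i.$$

By (11), we can choose $A_0$ so that the series converges. We then choose $\delta$ so that the last term is at most $\rho/2$ and every $\epsilon_i\le\rho$. Let $B$ be a ball about $D_{j_0}\xi_0$ on which $\rho_{j_0}\le\rho/2$. By induction, $\rho_j\le\rho$ for all $j$. Thus $\Theta$ remains in $\frac12U$, and on block $j$ we have $\|\Theta\|\le C\|D_j\|\to0$. ∎

### C.5 The Discrete Schedule

We finish with the interpolation used in the differential equation method for stochastic approximation [see Benaïm, 1996].

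**Lemma 10.** The conclusions of Theorem 2 hold with
$$A=\max\{5\chi,\,2A_0+2\chi\},\qquad M_k=\int_{t_k}^{t_{k+1}}\mathcal M(t)\,dt.$$

*Proof.* Lemma 9 and $\gamma_k\le1$ give $\gamma_kI\preceq M_k\preceq C\gamma_ke^{\chi t_k}I$. Take $K_k=Ce^{\chi t_k}$. Then $K_{k+1}/K_k=e^{\chi\gamma_k}\le e^{\chi\lambda_k}$ and $\sum K_k^3\Lambda_k^2\le C\Sigma$. The schedule is therefore $\chi$-tempered.

First run (3) with the stochastic gradient replaced by $\hat g_k=\pi(\theta_k)\dot f(\theta_k,X_{k+1})$. This has conditional mean $V(\theta_k)$ and conditional second moment at most $G$. For $t\in[t_k,t_{k+1}]$, put
$$\Theta(t)=\theta_k-\int_{t_k}^t\mathcal M(r)\hat g_k\,dr.$$
Then $\Theta(t_k)=\theta_k$, and the equation in (9) holds with
$$\frac{dE}{dt}=\mathcal M(t)\big[V(\Theta(t))-V(\theta_k)\big]+\mathcal M(t)\big[V(\theta_k)-\hat g_k\big].$$
Split $Z(t)=\int_0^te^{A_0r}\,dE(r)$ accordingly as $Z_1+Z_2$. Let $c_k=\int_{t_k}^{t_{k+1}}e^{A_0r}\|\mathcal M(r)\|\,dr$, so that $\sum c_k^2\le C\Sigma$.

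Since $V$ is Lipschitz, $\sup_t\|Z_1(t)\|\le C\sum c_k^2\|\hat g_k\|$, which has expectation at most $CG^{1/2}\Sigma$. The sequence $Z_2(t_k)$ is a martingale. On $[t_k,t_{k+1}]$, the function $Z_2$ differs from $Z_2(t_k)$ by at most $c_k\|V(\theta_k)-\hat g_k\|$. Doob's inequality thus gives $\mathbb E\sup_t\|Z_2(t)\|^2\le CG\Sigma$. By Markov's inequality,
$$\mathbb P\big[\sup_t\|Z(t)\|\le\delta/2\big]\ge1-C(1+G)\Sigma.$$

On this event, integration by parts gives, for $t'\ge t$,
$$\|E(t')-E(t)\|=\Big\|\int_t^{t'}e^{-A_0r}\,dZ(r)\Big\|\le2e^{-A_0t}\sup_r\|Z(r)\|\le\delta e^{-A_0t}.$$
By Lemma 9, the modified iterates remain in $\frac12U$ and converge to zero. Since $\pi=1$ there, they coincide with the iterates of (3). ∎
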